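# The Spread of Two-View Maximum Margin Learning and the Information Shared by the Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** SVM_2K couples two support vector machines by penalizing their disagreement on unlabeled data. We ask how much its test hinge loss varies when the $m$ labeled cases are redrawn. We assume bounded kernels, regularized biases and a fixed slack penalty of at most one. For the test loss plus the disagreement penalty, the worst-case standard deviation has exact order $m^{-1/6}+\min\{1,I/\ln m\}$, where $I$ bounds the mutual information between the views given the label. The mean absolute deviation of the test loss alone has the same worst-case order when averaged over a doubling range of the coupling weight. Hence these quantities vanish uniformly if and only if $I=o(\ln m)$.

## 1 Introduction

Szedmak and Shawe-Taylor [1] compare semi-supervised SVM_2K with an SVM on concatenated features by redrawing the labeled cases. They attribute a smaller standard deviation of the results to a smaller Rademacher complexity. We ask what governs this spread for the hinge loss, on which their error bound is built.

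We find that the coupling can raise the spread from order $m^{-1/6}$ to a constant, although it only shrinks the function class. For conditionally independent views, as in Blum and Mitchell [2], this happens only at exceptional coupling weights. It can happen throughout a doubling range of weights exactly when the views may share information of order $\ln m$. The argument draws on four lines of work.

**Complexity and stability**, see [3, 4, 5, 6]. With slack penalty $C$, these bound the generalization gap at order $\sqrt C$ or $C$. Neither bound vanishes at fixed $C$. We reuse the second moment calculation of [5, 6].

**Concentration of the risk**, see Chatterjee [7] and van de Geer and Wainwright [8]. These results assume a Gaussian model or curvature of the risk. We assume neither, and use the coupling of Marton [9].

**Compression**, where the number of support vectors estimates the probability of a margin violation, see Campi and Garatti [10] and, for Poisson samples, Last and Molchanov [11]. We adapt this idea to the gradient of the loss.

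**Broken samples**, where the pairing of two samples has been lost, see Bai and Hsing [12] and Han and Niles-Weed [13]. The cycle expansion in Appendix B comes from this literature.

The last item enters because the program of [1] never uses the pairing of the *labeled* cases. It sees two unordered samples per class, and these are far closer to independent than the pairs are.

Section 2 fixes the problem, Section 3 proves the upper bounds and Section 4 gives matching examples. The supporting lemmas are proved in Appendices A and B.

## 2 Optimization Framework

The labeled sample $S=(z_1,\dots,z_m)$ consists of independent cases $z=(y,x^1,x^2)$ with law $P$, where $y=\pm1$ and the input spaces are standard Borel. The unlabeled pairs $(u_j^1,u_j^2)$, $j\le m_U$, are arbitrary and held fixed. The feature maps $\phi_k$ take values in the unit balls of separable Hilbert spaces $H_k$. A *problem* consists of $P$, the feature maps and the unlabeled pairs.

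We absorb the biases into the features. Thus they count towards the norm, as in the analysis of [1], although the program there leaves them free.

For $w=(w_1,w_2)\in H=H_1\oplus H_2$ put $a_k(z)=y\phi_k(x^k)\in H$ and
$$\ell(w,z)=\tfrac12\sum_{k=1}^2\big(1-\langle w,a_k(z)\rangle\big)_+,\qquad D(w)=\frac1{m_U}\sum_j\big|\langle w_1,\phi_1(u^1_j)\rangle-\langle w_2,\phi_2(u_j^2)\rangle\big|.$$
The loss is 1-Lipschitz and has the subgradient
$$\nabla\ell(w,z)=-\tfrac12\sum_k a_k(z)\,\mathbf 1\{\langle w,a_k(z)\rangle\le1\}.$$
Let $L$ and $L_S$ be its true and empirical means. After eliminating the slacks, SVM_2K returns the minimizer $w_S$ of
$$G_S(w)=\tfrac12\|w\|^2+M\big(L_S(w)+\rho D(w)\big),\qquad M=Cm. \tag{1}$$
In the notation of [1], $C_1=C_2=C/2$ and $C_\eta=\rho M/m_U$. The penalized test loss is $J=L+\rho D$.

We often use the following fact. If $G$ is 1-strongly convex, $F$ is convex and $w^\sigma$ minimizes $G+\sigma F$, then for $\sigma,\sigma'\ge0$
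$$\|w^\sigma-w^{\sigma'}\|^2\le(\sigma'-\sigma)\big(F(w^\sigma)-F(w^{\sigma'})\big). \tag{2}$$
In particular, deleting one labeled term from (1) moves the solution by at most $C$.

We study the hinge loss because accuracy need not concentrate even with one view. If $a_1$ equals $1$, $-1$ or $1/m$ with equal probabilities, the accuracy of the SVM is $1/3$ or $2/3$, each with probability tending to $1/2$.

## 3 Theoretical Foundation

Below, $K$ and $c$ denote positive absolute constants whose values may change. We write $\operatorname{sd}$ for standard deviation, $\operatorname{mad}X=\mathbb E|X-\mathbb EX|\le\operatorname{sd}X$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Let $I=I(X^1;X^2\mid Y)\in[0,\infty]$ and
$$r=\min\{C\sqrt m,(C^2m)^{1/3}\},\qquad \varepsilon=\frac r{\sqrt M}=\min\Big\{\sqrt C,\Big(\frac Cm\Big)^{1/6}\Big\},\qquad \theta=\varepsilon+C\min\Big\{1,\frac I{\ln m}\Big\}.$$

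**Theorem 1.** *Let $m\ge2$ and $1/m\le C\le1$. For every problem, every $\rho\ge0$ and every $\rho_0>0$:*

*(a)* $\operatorname{sd}J(w_S)\le K\theta$;

*(b)* $\operatorname{sd}L(w_S)\le K\min\{1,\theta+\rho r\}$;

*(c)* $\displaystyle\int_{\rho_0}^{2\rho_0}\operatorname{mad}L(w_S)\,\frac{d\rho}\rho\le K\theta$.

By (a), any fluctuation of the test loss beyond order $\theta$ is opposite to that of the observable term $\rho D$. At that scale, better agreement comes with a larger test loss.

**Theorem 2.** *There is an absolute constant $K_0$ such that the following hold for $K_0/m\le C\le1$.*

*(a) For every $I_0\ge100\ln m/m$ there is one problem with $I\le I_0$ such that, for all $\rho\in[1/16,1/8]$, both $\operatorname{mad}L(w_S)$ and $\operatorname{mad}J(w_S)$ are at least $cC\min\{1,I_0/\ln m\}$.*

*(b) For every $\rho\in[0,1/4]$ there is a problem with $I=0$ such that $\operatorname{mad}J(w_S)\ge c\varepsilon$ and $\operatorname{mad}L(w_S)\ge c\min\{1,\varepsilon+\rho r\}$.*

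*In both, the empirical distribution of the unlabeled pairs equals the input marginal of $P$.*

**Corollary 3.** *Let $K_0/m\le C\le1$ and $I_0\ge0$. Over all problems with $I\le I_0$, and all $\rho$ or $\rho_0$, the suprema of the left sides of Theorem 1(a) and 1(c) have exact order*
$$\varepsilon+C\min\{1,I_0/\ln m\}.$$
*At fixed $C$ they tend to zero if and only if $I_0=o(\ln m)$.*

*Proof.* Combine the theorems. If $I_0<100\ln m/m$, the second term is at most $100\varepsilon$. To obtain the term $\varepsilon$ in 1(c), take the problem of 2(b) for $\rho=0$ and let $\rho_0\to0$. The solution is Lipschitz in $\rho$ by (2). ∎

The baseline of [1] is obtained by taking the normalized concatenation as the first view, a constant second view, and $\rho=0$. Its spread is therefore at most $K\varepsilon$, however dependent the original views are.

### 3.1 Analyzing the Spread of the Coupled Machines

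The first lemma reduces concentration to the response of the solution to a deterministic perturbation.

**Lemma 4.** *Let $F$ be convex and Lipschitz, let $s>0$, let $w^s$ minimize $G_S+sF$, and put $\Delta=F(w_S)-F(w^s)\ge0$. For $p=1,2$,*
$$\|F(w_S)-\mathbb EF(w_S)\|_p\le K\big(r^2/s+\|\Delta\|_p\big).$$
*Moreover, $\|L(w_S)\|_2\le K$.*

For a law $Q$ of input pairs with density $q$ relative to the product of its marginals, let $\chi^2(Q)=\int q^2\,dQ^1dQ^2-1$.

**Lemma 5.** *$P$ is a mixture $\gamma_+Q_++\gamma_-Q_-+\delta Q_*$, where all cases under $Q_y$ have label $y$ and*
$$\delta\le14\min\{1,I/\ln m\},\qquad \sum_{y=\pm}\gamma_y\chi^2(Q_y)\le Km^{1/7}\min\{I,\ln m\}.$$

**Lemma 6.** *Let $z_1,\dots,z_n$ be independent with a law $Q$ under which the label is constant. Let $\Omega$ be a fixed continuous convex function, and let $w$ minimize $\frac12\|w\|^2+\Omega(w)+C\sum_i\ell(w,z_i)$. Then*
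$$\xi=\sum_i\nabla\ell(w,z_i)-n\int\nabla\ell(w,z)\,dQ(z)$$
*satisfies $(\mathbb E\|\xi\|^4)^{1/2}\le Kn\big(1+\chi^2(Q)\ln(en)\big)$.*

*Proof of Theorem 1(a).* Take $F=J$ and $s=\varepsilon M\le M$ in Lemma 4. Since $r^2/s=\varepsilon$, it suffices to prove $\|\Delta\|_2\le K\theta$.

Draw the cases through the mixture of Lemma 5, remembering their components. Call a case *exceptional* if it comes from $Q_*$, and *regular* otherwise. Write $L-L_S=g^\circ+g^*$, where $g^\circ$ is the true minus the empirical mean of $\ell\,\mathbf 1\{\text{regular}\}$.

**The path.** Let $w^\sigma$ minimize $G_S+\sigma J$ for $0\le\sigma\le s$. Comparison with zero gives $\|w^\sigma\|^2\le4M$. By (2) the path is Lipschitz, hence differentiable almost everywhere, and $\|\dot w\|^2\le-\dot J$. Dots denote derivatives along the path.

For a convex Lipschitz $F$ and almost every $\sigma$, we have $\dot F=\langle v,\dot w\rangle$ for *every* $v\in\partial F(w^\sigma)$. Indeed, $F(w^{\sigma'})-\langle v,w^{\sigma'}\rangle$ is least at $\sigma'=\sigma$. Thus $\dot g^\circ=\langle e_\sigma,\dot w\rangle$, where $e_\sigma$ is the true minus the empirical mean of $\nabla\ell(w^\sigma,\cdot)\mathbf 1\{\text{regular}\}$.

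The function $\sigma'\mapsto(G_S+\sigma J)(w^{\sigma'})$ is also least at $\sigma$. Differentiating it gives
$$-\dot J\le-\frac{M+\sigma}M\dot J=\Big\langle\frac{w^\sigma}M-e_\sigma,\dot w\Big\rangle-\dot g^*\le\frac12\Big\|\frac{w^\sigma}M-e_\sigma\Big\|^2-\frac12\dot J-\dot g^*.$$
Integration yields
$$\Delta\le8\varepsilon+2\int_0^s\|e_\sigma\|^2d\sigma+2\big(g^*(w^0)-g^*(w^s)\big). \tag{3}$$

**Regular cases.** Fix $\sigma$ and let $n_y$ count the cases from $Q_y$. Condition on all components and on all cases not from $Q_y$. Lemma 6 applies to the remaining cases, with the other terms of the objective included in $\Omega$. Calling its vector $\xi_y$, we have
$$m\|e_\sigma\|\le\sum_y\big(\|\xi_y\|+|n_y-m\gamma_y|\big).$$
If $m\gamma_y\ge1$, use Lemma 6 and $\|n_y\|_2\le2m\gamma_y$. Otherwise use $\|\xi_y\|\le2n_y$ and $\mathbb En_y^4\le K$. With Lemma 5 and $\|n_y-m\gamma_y\|_4\le K\sqrt m$, this gives
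$$(\mathbb E\|e_\sigma\|^4)^{1/2}\le\frac Km\Big(1+m^{1/7}\ln(em)\min\{I,\ln m\}\Big).$$
Now $s/m=\varepsilon C$ and $\varepsilon\le m^{-1/6}$. By Minkowski's inequality, the integral in (3) has $L^2$ norm at most $K\theta$.

**Exceptional cases.** Put $f(z)=\mathbf 1\{\text{exceptional}\}(\ell(w^0,z)-\ell(w^s,z))$. Let $U_i$ be $f(z_i)-\mathbb E_zf(z)$, computed with term $i$ deleted from both objectives. Let $U_{ij}$ be the same quantity with terms $i$ and $j$ deleted. By (2), each deletion changes it by at most
$$b_i=2C\big(\mathbf 1\{z_i\text{ exceptional}\}+\delta\big).$$
Both $U_i$ and $U_{ij}$ are centered in $z_i$, and $U_{ij}$ does not depend on $z_j$. Hence, for $i\ne j$,
$$\mathbb EU_iU_j=\mathbb E(U_i-U_{ij})(U_j-U_{ji})\le\mathbb Eb_ib_j=(4C\delta)^2.$$
By (2), $\|w^0-w^s\|^2\le s\Delta$, so $\|U_i\|_2\le\sqrt{s\|\Delta\|_2}+2C$. Also $\|\frac1m\sum b_i\|_2\le4C\delta+2C/\sqrt m$. Therefore
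$$\|g^*(w^0)-g^*(w^s)\|_2\le8C\delta+\frac{4C+\sqrt{s\|\Delta\|_2}}{\sqrt m}\le K\theta+\sqrt{\varepsilon\|\Delta\|_2}.$$
Thus (3) gives $\|\Delta\|_2\le K\theta+2\sqrt{\varepsilon\|\Delta\|_2}$. Since $\Delta$ is bounded, $\|\Delta\|_2\le K\theta$. ∎

*Proof of (b).* Apply Lemma 4 to $F=D$ with $s=r$. As $D$ is $\sqrt2$-Lipschitz, (2) gives $\Delta\le2r$, so $\operatorname{sd}D(w_S)\le Kr$. Combine this with (a) and $\|L(w_S)\|_2\le K$. ∎

*Proof of (c).* Let $d(\rho)=\mathbb ED(w_S)$ at weight $\rho$. It is nonincreasing by (2), and $d(\rho)\le1/\rho$ by comparison with $w=0$. Lemma 4 with $F=\rho D$ and $s=\varepsilon M$ gives
$$\operatorname{mad}\big(\rho D(w_S)\big)\le K\varepsilon+K\rho\big[d(\rho)-d((1+\varepsilon)\rho)\big].$$
The last term telescopes:
$$\int_{\rho_0}^{2\rho_0}\rho\big[d(\rho)-d((1+\varepsilon)\rho)\big]\frac{d\rho}\rho\le2\rho_0\int_{\rho_0}^{(1+\varepsilon)\rho_0}d(\rho)\frac{d\rho}\rho\le2\varepsilon.$$
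Adding the bound (a) finishes the proof. ∎

## 4 Examples

We prove Theorem 2 by listing the possible margins $\langle w,a_k\rangle$ as linear forms. The label is a fair sign independent of $(a_1,a_2)$, and the inputs are the feature vectors $ya_k$. All probabilities are rational, so an unlabeled sample can reproduce them exactly. Throughout, $m\ge M\ge K_0$ is large.

### 4.1 Dependent Views

Let $h=C/300$ and $N=\lfloor\frac m{100}\min\{1,I_0/\ln m\}\rfloor\ge1$. Write
$$w_1=3(\alpha_1,\dots,\alpha_N),\qquad w_2=3(t,v,\beta_1,\dots,\beta_N).$$
The factor 3 keeps the features of Table 1 in the unit ball.

| Case | Margin in view 1 | Margin in view 2 | Probability |
|---|---|---|---|
| $A_j$, $j\le N$ | $\alpha_j$ | $t+v+\beta_j$ | $1/m$ each |
| $B_j$, $j\le N$ | $\alpha_j$ | $\beta_j$ | $2/m$ each |
| $F$ | $0$ | $2t-v$ | $N/m$ |
| $E_\pm$ | $0$ | $t\pm v$ | $1/20$ each |
| $R$ | $0$ | $-t$ | $1/5$ |
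| $T$ | $0$ | $t/(1-h)$ | $7/10-4N/m$ |

Table 1: The distribution for Theorem 2(a).

The information is at most the entropy of $a_1$, so $I\le\frac{3N}m(\ln\frac m3+1)\le I_0$. We show that view 1 pulls every sampled $A_j$ beyond the margin of view 2. The training loss then fails to register the effect of $v$ on the unsampled ones.

Form a lower bound $\tilde G\le G_S$ as follows. Delete the view 2 losses of $A_j$ and $F$. Replace the absolute disagreement by the second margin minus the first on $A_j,F,E_\pm,T$, and by $t$ on $R$. The variable $v$ cancels from the disagreement term.

Let $n_j,n_j',n_\pm,n_R,n_T$ be the counts of $A_j,B_j,E_\pm,R,T$. Up to a constant, $\tilde G=\psi_0(t,v)+\sum_j\psi_j(\alpha_j,\beta_j)$, where
$$\psi_j=\tfrac92(\alpha^2+\beta^2)+\tfrac C2\big[(n_j+n_j')(1-\alpha)_++n_j'(1-\beta)_+\big]+\rho C\big[3(\beta-\alpha)_++(\alpha-\beta)_+\big],$$
$$\psi_0=\tfrac92(t^2+v^2)+\tfrac C2\Big[\sum_\pm n_\pm(1-t\mp v)_++n_R(1+t)_++n_T\Big(1-\frac t{1-h}\Big)_+\Big]+\rho Mdt$$
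for a constant $0\le d\le1.01$.

**Minimizing $\psi_j$.** Clipping shows that the minimizer lies in $[0,1]^2$. If $n_j=0$, the last bracket can be made zero while minimizing the rest, so $\alpha_j=\beta_j$. If also $n_j'=0$, both vanish.

If $n_j\ge1$, then $\beta_j\ge2h$. To see this, suppose $\beta<2h$. When $\alpha>\beta$, the derivative in $\beta$ is below $18h-C/16<0$. When $\alpha\le\beta$, the derivative along $(1,1)$ is below $36h-C/2<0$.

**Minimizing $\psi_0$.** Call $S$ *typical* if the frequencies of $R$, $T$ and $E_+\cup E_-$ are within $0.01$ of their probabilities. For typical $S$ with $n_+\ne n_-$, we claim that the minimizer is
$$t=1-h,\qquad v=h\operatorname{sign}(n_+-n_-).$$
By symmetry let $n_+>n_-$. Optimality requires $\lambda,\lambda'\in[0,1]$ with
$$\lambda n_+=n_-+\frac{18h}C,\qquad 9t+\frac C2(n_R-\lambda n_+-n_-)+\rho Md=\lambda'\frac{Cn_T}{2(1-h)}.$$
The first equation is solvable because $18h/C<1$. The left side of the second lies in $[0,9+0.24M]$, while $Cn_T/2\ge0.32M$. This proves the claim.

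At this minimizer the deleted training losses vanish and the linearized disagreements are nonnegative. So $\tilde G=G_S$ there, and we have found $w_S$.

**The deviation.** Condition on typical values of all counts, except the split of $n_++n_-$. Each of $v=\pm h$ then has probability at least $1/4$, with the same other coordinates and the same $D$. Passing from $v=h$ to $v=-h$ raises $L$ by at least $hN_0/m$, where $N_0=\#\{j:n_j=n_j'=0\}$.

We have $\mathbb EN_0=N(1-3/m)^m\ge N/25$, and $S$ is typical with probability at least $49/50$. Both mean absolute deviations are therefore at least $hN/(200m)$. This proves Theorem 2(a). ∎

### 4.2 Independent Views

Take $a_2=0$ and $w_1=(x,x')$. Put $b=\sqrt M/8$ and $\vartheta=1/\max\{1,r\}$. Let $\eta=\min\{1/2,\vartheta/(8\rho)\}$, and choose a rational $p\in[\vartheta/96,\vartheta/48]$. The margins in view 1 are
$$\frac{x'-x}b,\qquad\frac{x'-x}b+\eta x,\qquad\gamma x,\qquad-x,\qquad0,$$
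with probabilities $\frac12,\frac18,\frac14,p,\frac18-p$. Here, using $r\le\sqrt M$,
$$\gamma=\frac{(4+8\rho)p+\rho\eta+(8b+r)/M}{1-2\rho}\le\frac\vartheta2+\frac4{\sqrt M}\le\min\{1,5\vartheta\}.$$

On the segment $x'=x+b$, $0<x<r/8$, the functions $L$, $L_S$ and $D$ are affine in $x$. The slope of $L$ is $\lambda=p/2-\gamma/8$ and that of $D$ is $d=p+\gamma/4+\eta/8$. The choice of $\gamma$ gives
$$\lambda+\rho d=-(b+r/8)/M. \tag{4}$$
If $\lambda_S$ is the slope of $L_S$, the stationary point of $G_S$ along the segment is
$$x^*=r/16-M(\lambda_S-\lambda)/2,$$
provided it falls inside.

In that event it is the global minimizer whenever the first margin has frequency $\hat\pi\ge3/8$. Indeed, the remaining optimality condition, in the direction $x'$, is $0\le bx'+5\rho M/8\le M\hat\pi/2$, and $bx'\le M/32$.

The variable $x^*-r/16$ is $C/4$ times a centered sum of $m$ independent bounded variables, each with variance of order $\vartheta$. Its variance has order $C^2m\vartheta=r^2$, and its Berry–Esseen error is at most $K/\sqrt{m\vartheta}\le Km^{-1/3}$. So, with probability at least $c$ each, the solution lies on the segment with $x<r/32$ and with $x>3r/32$.

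By (4), the slopes of $J$ and $L$ have magnitudes at least $1/(8\sqrt M)$ and $1/(8\sqrt M)+\rho\eta/8$. Since $\rho\eta r\ge\frac18\min\{1,\rho r\}$, Theorem 2(b) follows. ∎

## A Appendix: Concentration through a Perturbed Objective

We prove Lemma 4 in three steps.

**Exchanging cases.** Let $A,A'$ be sets of samples, each of probability at least $e^{-\kappa}$. To each of their samples $S$ attach, measurably, a function $0\le g_S\le B$ with $\int g_S\,dP\le\Lambda$. We claim that some $S\in A$ and $S'\in A'$ satisfy
$$\sum_{i:z_i\ne z_i'}\big(g_{S'}(z_i)+g_S(z_i')\big)\le8\sqrt{B\Lambda m\kappa}+4B\kappa. \tag{5}$$

Generate $S\sim P^m(\cdot\mid A)$ and $S'\sim P^m(\cdot\mid A')$ one coordinate at a time. Let $q_i,q_i'$ be the conditional densities at step $i$ relative to $P$. With probability $\int\min\{q_i,q_i'\}dP$, draw a common value from the normalized minimum. Otherwise *split*: draw independently from the normalized densities $(q_i-q_i')_+$ and $(q_i'-q_i)_+$.

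Given the past and a split, $z_i$ is independent of $S'$, and $z_i'$ is independent of $S$. Each of the two terms at step $i$ thus has conditional expectation at most $\sup_g\int g|q_i-q_i'|\,dP$, where $0\le g\le B$ and $\int g\,dP\le\Lambda$.

Put $h_i^2=\int(\sqrt{q_i}-1)^2dP$. From $|q-1|\le2|\sqrt q-1|+(\sqrt q-1)^2$ we get
$$\int g|q_i-1|\,dP\le2\sqrt{B\Lambda}\,h_i+Bh_i^2.$$
As $h_i^2$ is at most the relative entropy, the chain rule gives $\sum_i\mathbb Eh_i^2\le\kappa$. The same holds for $q_i'$. By Cauchy–Schwarz, (5) holds in expectation, and hence for some pair.

**Nearby solutions.** We have $L_S(w_S)\le1$ and $\|w_S\|\le\sqrt{2M}$. On this ball, $\mathbb E\sup(L-L_S)\le2\sqrt{2C}$ by symmetrization and contraction [3]. Changing one case changes the supremum by at most $2\sqrt{2M}/m$. McDiarmid's inequality gives
$$\mathbb P\big(L(w_S)>6\kappa\big)\le e^{-\kappa},\qquad\kappa\ge1. \tag{6}$$
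In particular $\|L(w_S)\|_2\le K$.

For $w=w_S$ and $w'=w_{S'}$, put
$$\Gamma=G_S(w')-G_S(w)+G_{S'}(w)-G_{S'}(w')\ge\|w-w'\|^2.$$
We claim that any two sets of probability at least $2e^{-\kappa}$, $\kappa\ge1$, contain samples $S,S'$ with
$$\Gamma\le(12r\kappa)^2. \tag{7}$$
Only differing cases contribute to $\Gamma$. Each contributes two loss differences, multiplied by $C$. Nonnegativity of the loss gives
$$\ell(w',z_i)-\ell(w,z_i)\le\min\{\ell(w',z_i),\sqrt\Gamma\},$$
and symmetrically for $z_i'$.

Taking $g_S\equiv1$ in (5) gives a pair with $\sqrt\Gamma\le12C\sqrt m\,\kappa$. Alternatively, remove the event in (6) from both sets and take
$$g_S=\min\{\ell(w_S,\cdot),B\},\qquad\Lambda=6\kappa,\qquad B=4(C^2m\Lambda\kappa)^{1/3}.$$
If $\sqrt\Gamma>B$, then $\min\{\ell,\sqrt\Gamma\}\le(\sqrt\Gamma/B)\min\{\ell,B\}$, and (5) yields
$$\sqrt\Gamma\le8C\sqrt{\Lambda m\kappa/B}+4C\kappa=B+4C\kappa.$$
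In either case $\sqrt\Gamma\le12(C^2m)^{1/3}\kappa$. The better of the two choices proves (7).

**Conclusion.** Put $X=F(w_S)$ and $W=F(w^s)=X-\Delta$. Optimality of $w_S$ and $w^s$ gives
$$G_S(w_S)+sW(S)\le G_S(w_{S'})+sX(S'),\qquad\text{so}\qquad W(S)\le X(S')+\Gamma/s.$$
Let $\mu$ be a median of $X$, and let $t=144r^2\kappa^2/s$ with $\kappa\ge3$. Applying (7) with $A'=\{X\le\mu\}$ shows
$$\mathbb P(W>\mu+t)\le2e^{-\kappa}.$$
By Markov's inequality, $A=\{W\ge\mu-4\|\Delta\|_p\}$ has probability at least $1/4$. Applying (7) with this set shows
$$\mathbb P(X<\mu-4\|\Delta\|_p-t)\le2e^{-\kappa}.$$
Integrating both tails and using $X=W+\Delta$ gives $\|X-\mu\|_p\le K(r^2/s+\|\Delta\|_p)$. ∎

## B Appendix: Support Vectors of a Broken Sample

*Proof of Lemma 5.* If $I\ge\ln m$, take $\delta=1$. Otherwise fix a label of positive probability. Given this label, let $P^1,P^2$ be the marginals, $q$ the density relative to their product, and $I_y=\int(q\ln q-q+1)$ the mutual information.

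Put $\tau=em^{1/7}$ and $g=\min\{q,\tau\}$. The truncation removes mass at most $I_y/(\ln\tau-1)=7I_y/\ln m$.

Regard $g$ as a matrix. Repeatedly delete every row and column whose remaining integral is below $1/4$. After countably many rounds a rectangle $\mathcal R$ remains. By monotone convergence, its row and column integrals $g_1,g_2$ are at least $1/4$.

Let $\delta_y=1-\int_{\mathcal R}g$. Every row and column of $q$ has integral one, so the deleted rows have measure at most $\delta_y$, and so do the deleted columns. Each carried less than $1/4$ when deleted. Hence $\delta_y\le7I_y/\ln m+\delta_y/2$, that is, $\delta_y\le14I_y/\ln m$.

If $\delta_y<1$, let $Q_y$ have density proportional to $g\mathbf 1_{\mathcal R}$. Its conditional expectation operator is unitarily equivalent to the operator with kernel $g/\sqrt{g_1g_2}$ on $\mathcal R$. This operator has norm one and squared Hilbert–Schmidt norm $1+\chi^2(Q_y)$. So $\chi^2(Q_y)$ is the squared error of its best rank one approximation. Comparison with the kernel $1/\sqrt{g_1g_2}$ gives
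$$\chi^2(Q_y)\le16\int(g-1)^2\le64\tau\int(\sqrt q-1)^2\le64\tau I_y.$$
Set $\gamma_y=P(Y=y)(1-\delta_y)$, collect the removed mass in $Q_*$, and average over the label. ∎

*Proof of Lemma 6.* We treat one view, then independent views, then dependent views.

**One view.** Let $a_1,\dots,a_n$ be independent with law $\mu$ on the unit ball. For $V\subseteq[n]$, let $w_V$ minimize
$$\tfrac12\|w\|^2+\Omega(w)+\tfrac C2\sum_{i\in V}(1-\langle w,a_i\rangle)_+.$$
Put $w=w_{[n]}$ and $V^*=\{i:\langle w,a_i\rangle\le1\}$. Then $V^*=V$ exactly when $\langle w_V,a_i\rangle\le1$ on $V$ and $\langle w_V,a_i\rangle>1$ off $V$, and in that case $w=w_V$. In either direction, the two convex objectives coincide near the given minimizer.

Let $N=n-|V^*|$ and $p=\mu\{a:\langle w,a\rangle>1\}$. It follows that
$$\mathbb P(|V^*|=k,\ p\in dt)=\binom nk t^{\,n-k}\nu_k(dt),$$
with measures $\nu_k$ that do not depend on $n$. For $1\le j\le n$, the corresponding laws at sizes $n+j$ and $n-j$ also have mass one. Comparing binomial coefficients gives
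$$\mathbb E\Big(\frac{np}{N+j}\Big)^j\le1,\qquad\mathbb E\Big[\Big(\frac{N-j}{np}\Big)^j;\,N>j\Big]\le1.$$
If $|N-np|\ge2j$, one of the two ratios is at least $1+j/n$. Hence
$$\mathbb P(|N-np|\ge2j)\le2e^{-j^2/(2n)}.$$

Given $V^*$ and its vectors, the other $N$ vectors are independent with law $\mu$ conditioned on $\langle w,a\rangle>1$. Let $\bar a$ be the mean of that law, or zero if $p=0$. Then
$$\sum_{i\in V^*}a_i-n\!\int_{\langle w,a\rangle\le1}\!a\,d\mu=\sum_{i\le n}(a_i-\mathbb Ea_i)-\sum_{i\notin V^*}(a_i-\bar a)-(N-np)\bar a.$$
By McDiarmid's inequality, each sum on the right has norm at most $\sqrt n+\sqrt{2n\kappa}$, except with probability $e^{-\kappa}$. For $\kappa\ge1$ the left side therefore has norm at most $K\sqrt{n\kappa}$, except with probability $4e^{-\kappa}$.

**Independent views.** Draw the pairs from $Q^1\otimes Q^2$. The integral defining $\xi$ is unchanged, since it involves only the marginals. Condition on one view and include its losses in $\Omega$. Doing this for each view shows that $E=\{\|\xi\|>K\sqrt{n\kappa}\}$ has probability at most $8e^{-\kappa}$.

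**Dependent views.** The event $E$ is invariant under permuting the second views among the cases. Writing $\mathbb E_0$ for expectation under $(Q^1\otimes Q^2)^n$, we have
$$Q^n(E)=\mathbb E_0[Z\mathbf 1_E],\qquad Z=\frac1{n!}\sum_\pi\prod_iq(x_i^1,x^2_{\pi(i)}).$$
Let $\mathcal T$ be the integral operator with kernel $q$. It is a conditional expectation, hence a contraction, so $\operatorname{tr}(\mathcal T^*\mathcal T)^k\le1+\chi^2(Q)$ for every $k\ge1$. Expanding the square and integrating along the cycles of the relative permutation gives
$$\mathbb E_0Z^2=\frac1{n!}\sum_\pi\ \prod_{\text{cycles }o\text{ of }\pi}\operatorname{tr}(\mathcal T^*\mathcal T)^{|o|}\le\prod_{i=1}^n\Big(1+\frac{\chi^2(Q)}i\Big)\le(en)^{\chi^2(Q)}.$$
Here we used $\sum_\pi x^{\#\text{cycles}(\pi)}=x(x+1)\cdots(x+n-1)$. By Cauchy–Schwarz,
$$Q^n(E)\le\sqrt8\,\exp\Big(\tfrac12\big(\chi^2(Q)\ln(en)-\kappa\big)\Big).$$
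Integrating this tail proves the lemma. ∎
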